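\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\fh}{\mathfrak h}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\Null}{\mathsf{NullCone}_3}
\newcommand{\Pol}{\mathsf{Polytope}_3}

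\title{Completeness and an interior point barrier for 3-tensor scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The null cone problem and the moment polytope problem can be posed for every linear action of a reductive group. Franks and Reichenbach showed that the optimization methods which succeed for matrices meet exponential barriers for 3-tensors. We prove that 3-tensors already contain the full difficulty of the subject. The null cone problem for an arbitrary irreducible representation of a semisimple group, with the group as part of the input, reduces in deterministic polynomial time to the null cone problem for a single 3-tensor. So does the problem for tensors with any number of factors, and for mixed tensors under general linear groups. As a consequence, the null cone problem for each fixed symmetry type of tensor is either a rank computation or equivalent to the 3-tensor problem. Membership in the moment polytope of an arbitrary representation, with the target in binary, reduces in randomized polynomial time to membership in entanglement polytopes of 3-tensors.

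We also rule out the remedy that was proposed for these barriers. We construct stable 3-tensors whose Kempf--Ness functions have bounded sublevel sets, yet every self-concordant barrier for such a set, or for a bounded convex lift of it, has exponential parameter. This answers a question of Criscitiello, Nieuwboer and Walter.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Let a reductive group $G$ act linearly on a complex vector space. The \emph{capacity} of a vector $v$ is
\[
\capa(v):=\inf_{g\in G}\|g\cdot v\|^2 .
\]
The vectors of capacity zero form the \emph{null cone}, and the others are \emph{semistable}. Computing the capacity is a geodesically convex problem, with applications in algebraic complexity, quantum information and analysis \cite{BFG19}. The null cone problem has polynomial time algorithms for torus actions and for operator scaling \cite{GGOW16,IQS17}. For general actions, the known optimization algorithms run in time polynomial in the inverse of the precision or of the weight margin \cite{BGO18,BFG18,BFG19,DSW26}.

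Franks and Reichenbach \cite{FR21} showed that these guarantees become exponential for the action of $\SL(n)^3$ on $(\CC^n)^{\ot3}$. Its gap is exponentially small, and approximate minimizers can be exponentially far from the origin. They also found exponentially small gaps for tensors of higher order, for cubic forms and for certain quivers, and they proposed interior point methods as a way forward. Two questions remain. Is the 3-tensor action the first in a sequence of harder and harder actions? And can interior point methods handle it? We answer both.

\begin{enumerate}
\item[i)] The 3-tensor action is complete. An efficient algorithm for its null cone would give one for every irreducible representation. An efficient algorithm for its moment polytopes would give one for every representation.
\item[ii)] The sublevel sets that arise in 3-tensor scaling have no self-concordant barriers of subexponential parameter, even if auxiliary variables are allowed.
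\end{enumerate}

Throughout, entries of vectors and matrices lie in $\QQ(i)$ and are written in binary. Dimensions are written in unary. A tuple of vectors is in the null cone if a single sequence of group elements drives all its members to zero.

\subsection{The null cone problem}

Let $\Null$ be the problem of deciding whether a given $t\in(\CC^n)^{\ot3}$ lies in the null cone of $\SL(n)^3$.

\paragraph{Main theorem.}
In the following statement the group and the representation are part of the input.

\begin{thm}[Completeness for the null cone]\label{thm:null}
The null cone problem reduces to $\Null$, by a deterministic polynomial time many-one reduction, in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item A connected semisimple group $G\subseteq\SL(m)$, given by a basis of its Lie algebra, acts irreducibly on $\CC^m$. The input is a vector or a tuple of vectors.
\item The group $\SL(m)^d$ acts on a tuple of tensors in $(\CC^m)^{\ot d}$. The order $d$ is part of the input, and tensors are given by their nonzero entries.
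\item The group $\prod_i\GL(m_i)$ acts on a direct sum of tensor products of the spaces $\CC^{m_i}$ and their duals. The orders are part of the input, and tensors are given by their nonzero entries.
\end{enumerate}
\end{thm}

In cases (b) and (c) the representation may have exponential dimension. Case (c) includes torus actions with unary weights and the gauge groups of tensor networks. For polynomial representations of a fixed type we obtain a classification. Here $S_\lambda$ denotes the Schur functor of a partition $\lambda$.

\begin{cor}[Dichotomy]\label{cor:dichotomy}
Fix nonempty partitions $\lambda^1,\dots,\lambda^k$ of total size $d$. Consider the null cone problem for $\prod_i\SL(n_i)$ acting on $\bigotimes_iS_{\lambda^i}\CC^{n_i}$, with the $n_i$ part of the input. If $d\le2$, it is in $\mathsf P$. If $d\ge3$, it is equivalent to $\Null$ under polynomial time many-one reductions.
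\end{cor}

\paragraph{Implications of Theorem~\ref{thm:null} and relation to the literature.}
Semistability of cubic hypersurfaces, of hypersurfaces of any fixed higher degree, of trivectors and of $d$-tensors for fixed $d\ge3$ is thus a single computational problem. The barriers that \cite{FR21} exhibits for several of these actions all concern this one problem.

The closest results are for other problems. De Loera and Onn \cite{DO06} showed that all linear programs are three-way transportation programs, which is a commutative analogue of our theorem. Grochow and Qiao \cite{GQ23} proved that isomorphism of 3-tensors is complete for isomorphism of tensors of any fixed order. As observed in \cite{LW24}, most of their reductions have their output inside the null cone, so they say nothing about our problem. Lysikov and Walter \cite{LW24} found complete problems for orbit closure intersection under general linear, orthogonal and symplectic groups. Their complete problems do not include the action of $\SL(n)^3$. We are not aware of an earlier reduction from the null cone problem for 4-tensors to that for 3-tensors.

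Theorem~\ref{thm:null} does not decide whether $\Null$ is in $\mathsf P$. It also does not cover all reducible representations of special linear groups, such as the quiver actions in \cite[Section~4.6]{FR21}. We do not know whether these reduce to $\Null$. The next theorem covers them.

\subsection{Moment polytopes}

The \emph{marginals} of a 3-tensor are the matrices $M_sM_s^\dagger$, where $M_1,M_2,M_3$ are its flattenings. The \emph{entanglement polytope} $\Delta(t)$ consists of the triples of ordered spectra of the marginals of the unit vectors in $\overline{\GL(n)^3\cdot t}$. Let $\Pol$ be the problem of deciding whether a given rational point lies in $\Delta(t)$.

A general instance of the moment polytope problem is specified as follows. A connected reductive group $G\subseteq\GL(m)$ preserves a decomposition $\CC^m=V_1\oplus\dots\oplus V_J$ into irreducible coordinate blocks. Its Lie algebra is given by a basis that consists of rational diagonal matrices, which span a Cartan subalgebra $\mathfrak t$, and of root vectors $E_\alpha$. We are also given $0\ne v\in\CC^m$ and a rational $\lambda\in\mathfrak t$, viewed as a linear form via the trace. We write $\lambda\in\Delta_G(v)$ if the moment map takes the value $\lambda$ on $\overline{G\cdot[v]}$. In particular, $0\in\Delta_G(v)$ if and only if $v$ is semistable.

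\paragraph{Main theorem.}

\begin{thm}[Completeness for moment polytopes]\label{thm:polytope}
There is a randomized polynomial time algorithm with an oracle for $\Pol$ that decides, given $G$, $v$ and $\lambda$, whether $\lambda\in\Delta_G(v)$. For $\lambda=0$ the algorithm is deterministic.
\end{thm}

\paragraph{Implications of Theorem~\ref{thm:polytope} and relation to the literature.}
The authors of \cite[Section~1.2]{BFG18} expressed the belief that the moment polytopes of tensors are representative of the complexity of general moment polytopes. Theorem~\ref{thm:polytope} confirms this, and three tensor factors suffice. The target is in binary, so the shifting trick alone would produce representations of enormous dimension. The reduction to uniform marginals in \cite[Section~4]{BFG18} keeps the order of the tensor and depends polynomially on the denominator of the target.

\subsection{Interior point methods}

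Let $P$ be the manifold of triples of positive definite $n\times n$ matrices of determinant one, with its usual invariant metric. The capacity of $t$ is the infimum of the geodesically convex function $f_t(x)=\langle t,x\cdot t\rangle$ on $P$.

\begin{dfn}\label{dfn:barrier}
Let $D$ be an open convex subset of a Hadamard manifold. A \emph{$\nu$-self-concordant barrier} for $D$ is a $C^3$ function on $D$ that tends to infinity at the boundary and whose restriction $\phi$ to every geodesic satisfies
\[
\phi''\ge0,\qquad|\phi'''|\le2(\phi'')^{3/2},\qquad(\phi')^2\le\nu\phi''.
\]
A \emph{lift} of $D\subseteq P$ is a bounded open convex set $D'\subseteq P\times M$ that projects onto $D$. Here $M$ is any Hadamard manifold, possibly a point.
\end{dfn}

The barriers used in Riemannian interior point methods \cite{HNW23} satisfy this definition, and the iteration bounds of these methods grow like $\sqrt\nu$.

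\paragraph{Main theorem.}

\begin{thm}[No good barriers]\label{thm:barrier}
For every $n\ge12$ divisible by $3$ there is a tensor $t\in(\CC^n)^{\ot3}$, with $O(n)$ nonzero entries all equal to $\pm1$, that has a closed orbit, a finite stabilizer and the following property. For all $0<\eps\le1$ the set
\[
D_\eps:=\{x\in P: f_t(x)<(1+\eps)\capa(t)\}
\]
is bounded, and every $\nu$-self-concordant barrier for a lift of $D_\eps$ has $\nu=\Omega(\sqrt\eps\,2^{n/6})$.
\end{thm}

\paragraph{Implications of Theorem~\ref{thm:barrier} and relation to the literature.}
In the commutative case, sublevel sets have lifts whose barrier parameter is linear in the input size, regardless of the diameter \cite{BLNW20}. The method of \cite{HNW23} for the noncommutative case uses a barrier for a large ball, and its parameter grows with the radius. Criscitiello, Nieuwboer and Walter \cite{CNW26} showed that negative curvature makes such growth unavoidable for balls. They asked whether sublevel sets of Kempf--Ness functions that are bounded below might still have good barriers \cite[Section~5]{CNW26}. Theorem~\ref{thm:barrier} says that they need not, even at constant $\eps$ and for stable tensors. The same bound holds for the epigraph of $f_t$, since a barrier for the epigraph restricts to one for each sublevel set. The theorem bounds the barrier parameter. It is not a lower bound on the running time of arbitrary algorithms.

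\subsection{Proof techniques}

Franks and Reichenbach transfer bounds from arrays to tensors by using \emph{free} supports \cite{Fra02}. We replace each entry of a free tensor by a whole block. The marginals are then block diagonal, and the scaling problem becomes a sum of logarithms of norms, with one matrix variable per block.

Freeness prevents us from using a variable many times. We therefore make copies of it and join them by identity matrices. Uniform marginals leave no room to give these connections large weights, so we spread the load over a grid and argue with a flow. General groups are imposed by a penalty that vanishes on the normalizer of their Lie algebra. A Casimir estimate shows that a polynomial weight makes this penalty exact.

For binary targets we use a tensor that is tight in the sense of Strassen \cite{Str91}, and we place the target on a face of its entanglement polytope. Reduction to a block diagonal subgroup on a face is a known principle; see \cite{Man15} for Kronecker coefficients. For Theorem~\ref{thm:barrier} we start from the array of Kravtsov \cite{Kra07} used in \cite{FR21}. We break an $\SL(3)$ symmetry only at its exponentially small entry, which puts a hyperbolic disc of exponential radius inside the sublevel set.

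\subsection{Organization of the paper}

Section~\ref{sec:block} introduces block-free tensors. Sections~\ref{sec:null}, \ref{sec:polytope} and~\ref{sec:barrier} prove Theorems~\ref{thm:null}, \ref{thm:polytope} and~\ref{thm:barrier}, respectively.

\section{Block-free tensors}\label{sec:block}

This section extends freeness from entries to blocks. We first recall the standard criteria for semistability. Representations carry inner products invariant under a maximal compact subgroup. The moment map $\mu(u)$ is the linear form $X\mapsto\langle u,Xu\rangle/\|u\|^2$ on the Hermitian elements of the Lie algebra. For a product of special linear groups acting on a tensor, it vanishes exactly when all marginals are scalar matrices.

Let $u_1,\dots,u_s$ be nonzero vectors in representations of a connected reductive group $G$, and let $p\in\QQ^s_{\ge0}$. We call $u=(u_j)$ \emph{$p$-semistable} if $\sum_jp_j\log\|g\cdot u_j\|$ is bounded below on $G$. This does not depend on the choice of norms. The next theorem is the usual one, applied to $\bigotimes_ju_j^{\ot\ell p_j}$ for a common denominator $\ell$.

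\begin{thm}[\cite{KN79,MFK94}]\label{thm:KN}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The tuple $u$ is $p$-semistable.
\item The orbit closure of $([u_j])$ in the product of projective spaces contains a point $([u_j'])$ with $\sum_jp_j\mu(u_j')=0$.
\item Some invariant polynomial whose multidegree is a positive multiple of $p$ does not vanish at $u$.
\item For all $g\in G$ and all Hermitian $y$ in a fixed Cartan subalgebra, $\sum_jp_j\max\{\omega(y):\omega\in\supp(g\cdot u_j)\}\ge0$. Here $\supp$ is the set of weights that occur in a vector.
\end{enumerate}
\end{thm}

\begin{dfn}
Split each of three tensor factors into orthogonal \emph{blocks} $U_b$. The \emph{colour} of a block is the number of its factor, and a block of dimension one is a \emph{line}. An \emph{edge} is a set of three blocks, one of each colour. Let $t=\sum_{e\in\cE}t_e$, where $\cE$ is a set of edges and $0\ne t_e\in\bigotimes_{b\in e}U_b$. We call $t$ \emph{block-free} if
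\begin{enumerate}[label=(\roman*)]
\item distinct edges in $\cE$ share at most one block, and
\item the indicator vectors of the edges in $\cE$ are linearly independent.
\end{enumerate}
We write $L:=\prod_b\SL(U_b)$.
\end{dfn}

By (i), the marginals of any tensor supported on $\cE$ are block diagonal. The block at $b$ is the sum of the marginals at $b$ of the components with $e\ni b$. By (ii), scalars acting on the blocks can multiply the $t_e$ by arbitrary nonzero numbers.

\begin{lem}\label{lem:block}
Let $t$ be block-free, let $p\in\QQ_{>0}^{\cE}$, and put $q_b:=\sum_{e\ni b}p_e/\dim U_b$. Then $(t_e)$ is $p$-semistable for $L$ if and only if the closure of $\prod_b\GL(U_b)\cdot t$ contains a tensor whose marginals are $\bigoplus_bq_bI$.
\end{lem}

\begin{proof}
Suppose $(t_e)$ is $p$-semistable, and take unit vectors $u_e'$ as in Theorem~\ref{thm:KN}(b). By (ii), the tensor $\sum_e\sqrt{p_e}\,u'_e$ lies in the orbit closure. The block of its marginal at $b$ has vanishing traceless part and trace $\sum_{e\ni b}p_e$.

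Conversely, let $t'=\sum_et'_e$ be a tensor as in the statement. Taking traces gives $\sum_{e\ni b}\|t'_e\|^2=\sum_{e\ni b}p_e$ for all $b$, so $\|t'_e\|^2=p_e$ by (ii). Hence $([t_e'])$ satisfies Theorem~\ref{thm:KN}(b).
\end{proof}

\begin{lem}\label{lem:uniform}
Let $t$ be block-free, and suppose that each block $b$ lies in exactly $\dim U_b$ edges. Then all three factors have dimension $n=|\cE|$. The tensor $t$ is semistable for $\SL(n)^3$ if and only if $\sum_e\log\|h\cdot t_e\|$ is bounded below on $L$.
\end{lem}

\begin{proof}
The first claim follows by counting edges. If the sum is bounded below, then by Lemma~\ref{lem:block} the closure of $\GL(n)^3\cdot t$ contains a tensor with identity marginals. That tensor is semistable. The null cone is closed and stable under $\GL(n)^3$, so $t$ is semistable too.

For the converse let $h\in L$. Choose positive scalars $z_b$ on the blocks that make the norms of all components $h\cdot t_e$ equal. After rescaling each colour, we may assume that $z\in\SL(n)^3$. Then $\prod_e\prod_{b\in e}z_b=\prod_bz_b^{\dim U_b}=1$, so
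\[
\capa(t)\le\|zh\cdot t\|^2=n\prod_e\|h\cdot t_e\|^{2/n}.\qedhere
\]
\end{proof}

\section{Completeness for the null cone problem}\label{sec:null}

We prove Theorem~\ref{thm:null} by passing through an intermediate problem.

\begin{dfn}
A \emph{network} consists of variables $g_i\in\SL(m_i)$ and nonzero tensors $u_1,\dots,u_s$, called \emph{terms}. Each tensor factor of a term is a \emph{leg}, and is labelled by a variable and a sign. The variable acts by $g_i$ on a positive leg and by $g_i^{-T}$ on a negative leg. For weights $p\in\QQ^s_{\ge0}$ put
\[
F_p(g):=\sum_jp_j\log\|g\cdot u_j\|.
\]
The network is \emph{$p$-semistable} if $F_p$ is bounded below. If all weights are one, we write $F$ and say \emph{semistable}. The \emph{order} is the largest number of legs of a term. The \emph{charge} of a variable is the number of its positive legs minus the number of its negative legs.
\end{dfn}

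Let $\|\cdot\|$ denote the operator norm of a matrix. On $\SL(m)$ we use the pseudometric
\[
\dist(g,h):=\max\{\log\|gh^{-1}\|,\ \log\|hg^{-1}\|\}.
\]
Replacing $g$ by $h$ on one leg changes the logarithm of the norm of a term by at most $\dist(g,h)$. Since $\|x^{-1}\|\le\|x\|^{m-1}$ for $x\in\SL(m)$, we have
\begin{equation}\label{eq:tie}
\dist(g,h)\le(m-1)\log\|gh^{-1}\|_F\qquad\text{and}\qquad\log\|gh^{-1}\|_F\ge0.
\end{equation}
Note that $\|gh^{-1}\|_F$ is the norm of $(g\ot h^{-T})\sum_ie_i\ot e_i$.

\subsection{From networks to 3-tensors}

\begin{prp}\label{prp:network}
Consider a network of order at most three in which every $m_i$ is at least three and divides the charge of variable $i$. In polynomial time one can construct a 3-tensor that is semistable if and only if the network is.
\end{prp}

\begin{proof}
\emph{The graph of a variable.} Fix a variable of dimension $m$ with $K\ge1$ legs. Create a vertex for each leg $a\in[K]$, called its \emph{port}. For $a,j\in[K]$ and $i\in[m-1]$ create vertices $r_{aij}$ and $c_{aij}$, and join them by an edge. Add the \emph{rows}, which are the paths $a,r_{ai1},\dots,r_{aiK}$, and the \emph{columns}, which are the paths $c_{1ij},\dots,c_{Kij}$. Ports have degree $m-1$, and all other vertices have degree at most $3\le m$.

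Choose $(i,j)$ uniformly at random and call $c_{1ij}$ the \emph{master}. Route each port $a$ to the master along the row $(a,i)$, across to $c_{aij}$, and along the column $(i,j)$. A row edge or a cross edge is used by only one port, with probability at most $1/(m-1)$. A column edge is used by at most $K$ ports, with probability at most $1/((m-1)K)$. Therefore
\begin{equation}\label{eq:load}
\text{the expected number of routes through any edge is at most }\tfrac1{m-1}.
\end{equation}

Give each port the sign of its leg, and give the other vertices the sign $+$. Replace each edge by a path of length two or three along which the signs alternate. The graph is now bipartite, and \eqref{eq:load} still holds.

Next we raise all degrees, except those of the ports, to $m$. Among the vertices of sign $\pm$, let $N_\pm$ be their number, $K_\pm$ the number of ports, and $D_\pm$ the total number of missing edges. Counting edges gives $mN_+-K_+-D_+=mN_--K_--D_-$. The charge $K_+-K_-$ is divisible by $m$, hence so is $D_+-D_-$. A new copy of $K_{m,m}$ with one edge deleted can supply one missing edge of each sign. A new copy of $K_{m,m-1}$ can supply $m$ missing edges of the same sign. Using polynomially many such copies, we obtain a simple bipartite graph in which ports have degree $m-1$ and all other vertices have degree $m$.

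\emph{The tensor.} In each term, give the legs distinct colours, and give each port the colour of its leg. Colour the other positive vertices $1$ and the other negative vertices $2$. If a port has the same colour as its neighbours, recolour these neighbours $3$. Because of the subdivision, neighbours of different ports are distinct and not adjacent. So the colouring is proper.

Each vertex becomes a block $\CC^m$ of its colour. For each graph edge $xy$, add a new line of the third colour, and place the identity matrix on these three blocks. We call this component a \emph{tie}. Place each term on its ports, adding new lines for the colours that it does not use. Let $t$ be the sum of all these components, over all variables and terms.

The graphs are simple, a tie contains at most one port, and different terms use different blocks. So two components share at most one block. Each tie has a line of its own and the terms are disjoint, so the indicator vectors are independent. Every block lies in as many components as its dimension. Thus Lemma~\ref{lem:uniform} applies.

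\emph{The equivalence.} Write the component of $h\in L$ at a vertex $x$ as $g_x$ or $g_x^{-T}$, according to the sign of $x$. By Lemma~\ref{lem:uniform}, $t$ is semistable if and only if
\[
\Phi:=\sum_j\log\|h\cdot u_j\|+\sum_{\text{ties }xy}\log\|g_xg_y^{-1}\|_F
\]
is bounded below. If we set all $g_x$ in the graph of variable $i$ equal to $g_i$, then $\Phi$ equals $F(g)$ plus a constant. So boundedness of $\Phi$ implies that of $F$.

Conversely, choose a random master for each variable, and let $g^*$ be the tuple of group elements at the masters. For a port $a$ let $c(a)$ be its master. By the triangle inequality, \eqref{eq:tie} and \eqref{eq:load},
\[
\EE\sum_a\dist(g_a,g_{c(a)})\le\sum_{\text{ties }xy}\log\|g_xg_y^{-1}\|_F .
\]
Moving every leg from its port to its master shows that $\Phi\ge\EE F(g^*)\ge\inf F$.
\end{proof}

\subsection{From group actions to networks}

We need to reduce the order of a term and to confine a variable to a subgroup. The first task is done by the usual tensor train decomposition.

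\begin{lem}\label{lem:split}
Let $u$ be a term with $d>3$ legs and at most $R$ nonzero entries. It can be replaced, without affecting semistability, by $d$ terms with at most three legs each and $d-1$ new variables of dimension $R$ and charge zero.
\end{lem}

\begin{proof}
Write $u=\sum_{r=1}^Rc_r\,e_{i_{r1}}\ot\dots\ot e_{i_{rd}}$, and put
\[
A_1=\sum_rc_r\,e_{i_{r1}}\ot e_r,\qquad A_s=\sum_re_r\ot e_{i_{rs}}\ot e_r\quad(1<s<d),\qquad A_d=\sum_re_r\ot e_{i_{rd}}.
\]
The last leg of $A_s$ and the first leg of $A_{s+1}$ carry a new variable $h_s$, with opposite signs. Contracting these legs in the tensors $(g,h)\cdot A_s$ gives $g\cdot u$. It suffices to show that
\[
\|g\cdot u\|\le\inf_h\prod_s\|(g,h)\cdot A_s\|\le R^{(d-1)/2}\|g\cdot u\|.
\]
The first inequality is Cauchy--Schwarz. The second follows by splitting off one factor at a time, using the bound
\[
\inf_{h\in\SL(R)}\|Ah^{-1}\|_F\|hB\|_F\le\sqrt R\,\|AB\|_F
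\]
for matrices $A,B$. To prove this bound, let $X=A^\dagger A+\eta I$ and $Y=BB^\dagger+\eta I$ with $\eta>0$. Choose $h$ with $(h^\dagger h)Y(h^\dagger h)=X$. Then $S:=hYh^\dagger=h^{-\dagger}Xh^{-1}$, and the product of the two norms is at most $\tr S\le(R\tr S^2)^{1/2}=(R\tr XY)^{1/2}$. Rescaling $h$ to determinant one does not change the product. Now let $\eta\to0$.
\end{proof}

\begin{dfn}
A \emph{penalty} with constant $N$ for a subgroup $H_0\subseteq\SL(m)$ is a network with a distinguished variable $g\in\SL(m)$ and the following property. The infimum $\psi(g)$ of its function over the other variables is bounded on $H_0$, and
\[
\dist(g,H_0)\le N\psi(g)+O(1)\qquad\text{for all }g\in\SL(m).
\]
\end{dfn}

\begin{lem}\label{lem:confine}
Suppose the legs of a variable in a weighted network have total weight at most $K$. Attach a penalty for $H_0$ to this variable, with weight at least $KN$. The resulting function is bounded below if and only if the original function is bounded below when the variable is confined to $H_0$.
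\end{lem}

\begin{proof}
One direction holds because $\psi$ is bounded on $H_0$. For the other, note that $\psi$ is bounded below. Moving the variable to a nearest point of $H_0$ increases the original function by at most $K\dist(g,H_0)\le KN\psi(g)+O(1)$.
\end{proof}

\begin{lem}\label{lem:frame}
The $m+1$ vectors $e_1,\dots,e_m$ and $e_1+\dots+e_m$ form a penalty with constant $m$ for the trivial subgroup.
\end{lem}

\begin{proof}
Any $m$ of these vectors have determinant $\pm1$. By Hadamard's inequality, the norms of their images under $g$ have product at least one. Hence $\psi(g)\ge\max_i\log\|ge_i\|\ge\log\|g\|-\frac12\log m$. Finally, $\dist(g,I)\le m\log\|g\|$.
\end{proof}

For the next penalty we encode a subspace as a term. Let $f_1,\dots,f_r$ be linearly independent vectors in a representation, and let $h\in\SL(r)$ be a new variable. The inequality of arithmetic and geometric means, applied to the eigenvalues of the Gram matrix, gives
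\begin{equation}\label{eq:wedge}
\inf_h\log\Big\|\sum_agf_a\ot he_a\Big\|=\frac1r\log\|gf_1\wedge\dots\wedge gf_r\|+\frac12\log r .
\end{equation}
Call a connected reductive group $H\subseteq\GL(m)$ \emph{saturated} if its Lie algebra $\fh$ contains every matrix that commutes with $H$.

\begin{lem}\label{lem:group}
Let $H$ be saturated and let $T_1,\dots,T_r$ be any basis of $\fh$. Consider the term $\sum_aT_a\ot e_a$ with three legs, on which $g\in\SL(m)$ acts by conjugating the $T_a$ and a new variable in $\SL(r)$ acts on the $e_a$. It is a penalty with constant $8m^7$ for $H_0=H\cap\SL(m)$.
\end{lem}

\begin{proof}
A change of the inner product on $\CC^m$ or of the basis of $\fh$ alters $\psi$ and $\dist$ by bounded amounts. So we may assume that $H$ is closed under adjoints and that the $T_a$ are Hermitian and orthonormal. Put $\xi=T_1\wedge\dots\wedge T_r$. By \eqref{eq:wedge}, $\psi(g)=\frac1r\log\|g\cdot\xi\|$ up to a constant. The group $H$ fixes $\xi$, so $\psi$ is constant on $H_0$.

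We first claim that
\begin{equation}\label{eq:casimir}
\sum_a\|[T_a,Y]\|_F^2\ge m^{-3}\|Y\|_F^2\qquad\text{for all }Y\in\fh^\perp.
\end{equation}
The Casimir operator $\sum_a(\ad T_a)^2$ acts by a scalar on each irreducible submodule of $\fh^\perp$. This scalar is at least $\|\omega\|^2$ for every weight $\omega$ of the submodule. Since $H$ is saturated, the submodule is nontrivial, so it has a weight $\omega\ne0$. The centre of $\fh$ is the commutant of $H$, which is spanned by orthogonal projections. Hence the Cartan subalgebra is spanned by these projections and the coroots. Each such element $X$ is Hermitian with integer eigenvalues of absolute value at most $m$. So $\omega(X)$ is an integer and $\|X\|_F^2\le m^3$. Choosing $X$ with $\omega(X)\ne0$ gives $\|\omega\|^2\ge m^{-3}$, which proves \eqref{eq:casimir}.

Now let $g\in\SL(m)$. By Mostow's decomposition \cite{Mos55}, we can write $g=ke^{sY}h$ with $k$ unitary, $h\in H$, $s\ge0$, and $Y\in\fh^\perp$ Hermitian with $\|Y\|=1$. (If $\fh^\perp=0$ there is nothing to prove.) Since $I\in\fh$, the matrix $Y$ is traceless and $|\det h|=1$. After moving a phase into $k$ we have $h\in H_0$, and so $\dist(g,H_0)\le s$.

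Let $Z$ be the random variable given by the spectral measure of $Y$ in the unit vector $\xi$. Then $\|g\cdot\xi\|^2=\EE e^{2sZ}$ and $|Z|\le2r$. Since $[Y,T_a]\in\fh^\perp$, we have $\EE Z=0$ and $\EE Z^2=\sum_a\|[Y,T_a]\|_F^2\ge m^{-3}$. Put $c=1/(8rm^3)$. Then
\[
\EE\max(Z,0)=\tfrac12\EE|Z|\ge\frac{\EE Z^2}{4r}\ge2c,
\]
so $\Pr[Z\ge c]\ge c/(2r)$. Therefore $\log\|g\cdot\xi\|\ge cs-O(1)$, and $s\le8r^2m^3\psi(g)+O(1)$. Finally, $r\le m^2$.
\end{proof}

\subsection{Proofs of the main results}

For tensors $v$ and $w$ of the same order, let $v\boxtimes w$ be their Kronecker product, in which corresponding factors are merged. If $v$ is a tuple, we multiply each member by $w$.

\begin{lem}\label{lem:product}
For the action of the special linear groups of the factors, $v\boxtimes w$ is semistable if and only if $v$ and $w$ are.
\end{lem}

\begin{proof}
If $v$ is in the null cone, use the elements $g\ot I$ to drive $v\boxtimes w$ to zero. The same applies to $w$. If both are semistable, their orbit closures contain nonzero elements with scalar marginals. The product of these elements has scalar marginals.
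\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
The zero input is trivial. In each case we view a $k$-tuple as a single term with an extra leg $\CC^k$, where $k\ge3$ after appending zeros. We confine the variable on this leg to the identity, by Lemmas~\ref{lem:confine} and~\ref{lem:frame}. Integer weights of polynomial size are realized by repeating terms. Repeating all terms $M$ times multiplies all charges by $M$ and does not affect semistability.

(a) We may assume $m\ge3$, since otherwise the problem is a rank computation. By Schur's lemma $H=\CC^*\cdot G$ is saturated, and $G$ has finite index in $H_0$. Confine the variable on $\CC^m$ to $H_0$ by Lemma~\ref{lem:group}. The network has order three, and its variables have dimensions $m$, $k$ and $r=\dim H\ge3$. Repeat all terms $mkr$ times and apply Proposition~\ref{prp:network}.

(b) The cases $d=1$ and $m=1$ are trivial. If $m=2$, take the Kronecker product with the semistable tensor $e_1^{\ot d}+e_2^{\ot d}$, so that $m$ becomes $4$. Now apply Lemma~\ref{lem:split} with $R\ge3$. The new variables have charge zero. Repeat all terms $mk$ times and apply Proposition~\ref{prp:network}.

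(c) Let $U=\CC e_0\oplus\bigoplus_i\CC^{m_i}$ and $m=\dim U$. We may assume $m\ge3$ by adding an unused group. Tensor each summand of the input with copies of $e_0$ and $e_0^*$. This turns the input into a tuple in $U^{\ot d}\ot(U^*)^{\ot d}$ for some $d$. The block diagonal group $H\subseteq\GL(U)$ is saturated and has dimension $r\ge3$. Scalars act trivially on the tuple, so $H_0$ and $\prod_i\GL(m_i)$ have the same orbit. Confine the variable on $U$ to $H_0$, apply Lemma~\ref{lem:split}, repeat all terms $mkr$ times, and apply Proposition~\ref{prp:network}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
For $d\le2$ the input is a vector or a matrix, possibly symmetric or skew-symmetric, and semistability is decided by its format and rank. Let $d\ge3$. The representation is irreducible and has polynomial dimension, so Theorem~\ref{thm:null}(a) reduces the problem to $\Null$.

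Conversely, let $t\in(\CC^n)^{\ot3}$. Regard $t$ as a $d$-tensor with $d-3$ factors of dimension one, and let $t'$ be the Kronecker product of its $d$ cyclic shifts. Then $t'\in(\CC^N)^{\ot d}$ with $N=n^3$. By Lemma~\ref{lem:product}, $t'$ is semistable if and only if $t$ is.

Put $d_i=|\lambda^i|$ and $n_i=d_iN$, and split $\CC^{n_i}$ into $d_i$ blocks $\CC^N$. Placing $d_i$ tensor factors in these blocks and applying a Young symmetrizer embeds $(\CC^N)^{\ot d_i}$ into $S_{\lambda^i}\CC^{n_i}$. Together these maps give an $\SL(N)^d$-equivariant embedding $\iota$ of $(\CC^N)^{\ot d}$, which by Schur's lemma is a multiple of an isometry. If $t'$ is in the null cone, so is $\iota(t')$. Otherwise the orbit closure of $t'$ contains some $t''\ne0$ with scalar marginals. The vector $\iota(t'')$ is fixed by the unitary block scalars of determinant one, so its moment map is block diagonal. The diagonal blocks are the normalized marginals of $t''$, which all equal $I/N$. Hence $\iota(t')$ is semistable.
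\end{proof}

\section{Completeness for moment polytopes}\label{sec:polytope}

The purpose of this section is to prove Theorem~\ref{thm:polytope}. We now allow networks whose weights are written in binary, with no conditions on dimensions or charges.

\subsection{Weighted networks and faces of entanglement polytopes}

\begin{prp}\label{prp:weighted}
Deciding whether a network of order at most three is $p$-semistable, with $p$ in binary, reduces in polynomial time to $\Pol$.
\end{prp}

\begin{proof}
We delete the terms of weight zero, and assume that some term remains.

\emph{A block-free tensor.} For each variable create a positive block, its \emph{hub}. For each leg create a port with the sign of the leg. Join it to the hub of its variable by a path of length two or three with alternating signs. Colour these blocks properly, so that the ports of each term have distinct colours. Form ties and place the terms as in Proposition~\ref{prp:network}. The result is block-free.

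Give term $j$ the weight $p_j$. Give each tie on the path to a leg of term $j$ the weight $mp_j$, where $m$ is the dimension of the leg. By \eqref{eq:tie}, the weighted sum of the logarithms of the norms is at least $F_p$ evaluated at the hubs. It equals $F_p$ plus a constant when all copies of each variable agree. So the components are semistable for these weights if and only if the network is $p$-semistable. Rescale the weights to have sum one.

\emph{Labels.} We assign distinct integers $y_b$ to the blocks so that
\begin{equation}\label{eq:tight}
\sum_{b\in e}y_b=0\qquad\text{for every edge }e.
\end{equation}
Set aside one block of each term and the line of each tie. Give all other blocks distinct powers of $3$, and let \eqref{eq:tight} determine the remaining labels. Distinct blocks then receive distinct signed sums of powers of $3$.

\emph{Padding.} We add edges so that $q_b$, as defined in Lemma~\ref{lem:block}, becomes a nondecreasing function of $y_b$ within each colour. At present $0\le q_b\le1$. Let $B$ be the number of blocks, and let $\rho(b)\in[B]$ be the position of $b$ in the order of increasing labels. Add $B+1$ lines of each colour, with $\rho=B+1$ and with distinct labels larger than all previous ones. Call all blocks created so far \emph{old}, and let $Y$ exceed the absolute values of their labels.

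For each colour $s$, taken modulo $3$, and each $k\in[B+1]$, add a line $\ell_{sk}$ of colour $s+2$ with label $2Y(B+2-k)$. For each old block $b$ of colour $s$ and each $k\le\rho(b)$, add a block $(b,k)$ of colour $s+1$ and of the same dimension as $b$. Add the edge $\{b,(b,k),\ell_{sk}\}$, carrying the identity matrix, with weight $\dim U_b$. The label of $(b,k)$ is determined by \eqref{eq:tight}.

Let $t$ be the resulting tensor, and from now on let $p_e$ denote the weight of its edge $e$. The tensor is block-free, since each new edge has a block of its own and meets any other edge in at most one block. Semistability is unaffected: the logarithm of the norm of a new component is nonnegative, and it can be made constant by the choice of the group element at $(b,k)$.

Within each colour the labels are distinct, and in increasing order the blocks are as follows. First come the blocks $(b,k)$, which have $q=1$. Next come the old blocks. Those among the first $B$ have $\rho(b)\le q_b\le\rho(b)+1$, and the added lines have $q=B+1$. Last come the lines $\ell_{sk}$, in the order of decreasing $k$. Their value $q$ is the total dimension of the old blocks of colour $s$ with $\rho\ge k$, which is at least $B+1$ and grows as $k$ decreases. So $q_b$ is nondecreasing in $y_b$.

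\emph{The face.} Let $q$ be the triple of spectra in which $q_b$ has multiplicity $\dim U_b$. We claim that $(t_e)$ is $p$-semistable if and only if some $t'$ in the closure of the orbit of $t$ under the three general linear groups has marginals with spectra $q$. This suffices, since we can normalize $q$ and pad $t$ with zeros to a cubic format.

One direction is Lemma~\ref{lem:block}. For the other, let $Y_s$ be the diagonal matrix of labels of colour $s$, and let $\hat Y$ be the sum of the actions of $Y_1,Y_2,Y_3$ on tensors. Then $\hat Yt=0$ by \eqref{eq:tight}. Call a triple of matrices \emph{triangular} if it maps each block into the sum of the blocks with equal or larger label. Every invertible triple is a unitary triple times a triangular one. By compactness, we may rotate $t'$ so that $t'=\lim_ib_i\cdot t$ with $b_i$ triangular. Then $t'$ lies in the sum of the eigenspaces of $\hat Y$ with nonnegative eigenvalue. Let $\sigma_1,\sigma_2,\sigma_3$ be its marginals. Since $y$ and $q$ are similarly ordered, the trace inequality for Hermitian matrices gives
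\[
0\le\langle t',\hat Yt'\rangle=\sum_s\tr(Y_s\sigma_s)\le\sum_by_bq_b\dim U_b=\sum_ep_e\sum_{b\in e}y_b=0 .
\]
Equality on the left gives $\hat Yt'=0$. The component of $b_i\cdot t$ in the kernel of $\hat Y$ is $l_i\cdot t$, where $l_i$ is the block diagonal part of $b_i$. So $t'=\lim_il_i\cdot t$. Equality in the trace inequality means that $Y_s$ and $\sigma_s$ have a common eigenbasis in which both spectra are ordered \cite{The75}. The eigenspaces of $Y_s$ are the blocks, so the marginals of $t'$ are $\bigoplus_bq_bI$. Lemma~\ref{lem:block} finishes the proof.
\end{proof}

For reducible representations the weights are not known in advance, so we need to search for them.

\begin{cor}\label{cor:search}
Given a network of order at most three and a rational polytope $Q\subseteq\RR^s_{\ge0}$ described by inequalities, one can decide whether the network is $p$-semistable for some rational $p\in Q$ in polynomial time with an oracle for $\Pol$.
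\end{cor}

\begin{proof}
Attach the penalty of Lemma~\ref{lem:frame} to every variable, with a common weight $\kappa\ge0$. Let $W$ be the set of pairs $(p,\kappa)$ that satisfy Theorem~\ref{thm:KN}(d). The expression in that criterion is linear in $y$ on each cell of the arrangement formed by the coordinate hyperplanes and the hyperplanes on which two weights agree. So it suffices to test the rays of this arrangement, which have integer generators of polynomial bit size. Hence $W$ is a polyhedral cone whose inequalities have polynomial bit size.

Let $S:=3\max_im_i\cdot\max_{p\in Q}\|p\|_1$. By Lemma~\ref{lem:confine}, $W$ contains $Q\times[S,\infty)$. Assume that $Q$ is nonempty, and consider the polytope $W\cap(Q\times[0,S+1])$. It is full-dimensional in the affine hull of $Q\times\RR$, and we can compute a point in its relative interior. Proposition~\ref{prp:weighted} provides a membership oracle. For a rational polytope with a known interior point and a known bound on its facet complexity, exact linear optimization reduces to membership in polynomial time \cite[Sections~4.3 and~6.3]{GLS88}. We minimize $\kappa$ and accept if the minimum is zero.
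\end{proof}

\subsection{Arbitrary representations}

\begin{proof}[Proof of Theorem~\ref{thm:polytope}]
\emph{The shifting trick.} Write $-\lambda=\sum_ic_i\Pi_i-c_0I$. Here $c_i>0$ for $i\ge1$, and the $\Pi_i$ project onto nested coordinate subspaces $C_i$ that are sums of eigenspaces of $\lambda$. Let $\xi_i$ be the wedge product of a basis of $C_i$, and put
\[
\beta(g):=\sum_ic_i\log\|g\cdot\xi_i\|-c_0\log|\det g| .
\]
The flag $(C_i)$ is fixed by a parabolic subgroup of $G$, and the derivative of $\beta$ at the identity is $-\lambda$. So the moment map identifies the orbit $\mathcal O$ of this flag with the coadjoint orbit of $-\lambda$. Thus $\lambda\in\Delta_G(v)$ if and only if the moment map has a zero on the irreducible variety $\overline{G\cdot[v]}\times\mathcal O$. By Theorem~\ref{thm:KN}, this holds if and only if
\begin{equation}\label{eq:shift}
g\mapsto\log\|g\cdot v\|+\beta(gg_0)\quad\text{is bounded below on }G
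\end{equation}
for some $g_0\in G$. In that case \eqref{eq:shift} holds for a dense open set of flags $g_0\cdot(C_i)$.

We take $g_0=\prod_{\alpha(\lambda)>0}\exp(z_\alpha E_\alpha)$, which parametrizes a dense subset of $\mathcal O$. By Theorem~\ref{thm:KN}(d) and the Bruhat decomposition, \eqref{eq:shift} fails if and only if the criterion in (d) fails at some element $u$ of a fixed maximal unipotent subgroup. The latter depends only on which coordinates of $u\cdot v$ and of the $ug_0\cdot\xi_i$ vanish. These are $2^{O(m)}$ polynomials of degree $\poly(m)$ in the $\poly(m)$ coordinates of $u$ and $z$. By the degree bounds for projections of constructible sets \cite{Hei83}, the set of $z$ for which \eqref{eq:shift} fails is either dense or contained in a hypersurface of degree $2^{\poly(m)}$. Choose the $z_\alpha$ as random integers with $\poly(m)$ bits. By the Schwartz--Zippel lemma, with high probability \eqref{eq:shift} is equivalent to $\lambda\in\Delta_G(v)$. For $\lambda=0$ we have $\beta=0$ and no random choice is made.

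\emph{Separating the summands.} Write $v=\sum_jv_j$ with $v_j\in V_j$. Then \eqref{eq:shift} holds if and only if there is a rational probability vector $p$, supported on the $j$ with $v_j\ne0$, such that
\begin{equation}\label{eq:sum}
\sum_jp_j\log\|g\cdot v_j\|+\beta(gg_0)
\end{equation}
is bounded below on $G$. Indeed, \eqref{eq:sum} is at most the function in \eqref{eq:shift}. Conversely, take an invariant as in Theorem~\ref{thm:KN}(c). One of its multihomogeneous components with respect to $V_1,\dots,V_J$ does not vanish, and its normalized multidegree is a suitable $p$.

Let $G'$ be the derived group of $G$. An element $X$ of the centre of the Lie algebra acts on $V_j$ by a scalar $\chi_j(X)$. The function \eqref{eq:sum} is bounded below on $G$ if and only if
\begin{equation}\label{eq:centre}
\sum_jp_j\chi_j(X)=\tr(\lambda X)\qquad\text{for all central }X
\end{equation}
and it is bounded below on $G'$. On $G'$ the determinant term in $\beta$ is constant.

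\emph{The network.} Let $Z$ be the group of all block scalars $(z_j)$ on $V_1\oplus\dots\oplus V_J$. By Schur's lemma, $H=G'Z$ is saturated. Let $\eta_j$ be the wedge product of a basis of $V_j$. Put $w=1+\sum_{i\ge1}c_i$ and $w_j=p_j+\sum_{i\ge1}c_i\dim(C_i\cap V_j)$, and consider
\begin{equation}\label{eq:final}
\sum_jp_j\log\|g\cdot v_j\|+\sum_{i\ge1}c_i\log\|gg_0\cdot\xi_i\|+\sum_j\Big(w-\frac{w_j}{\dim V_j}\Big)\log\|g\cdot\eta_j\| .
\end{equation}
All coefficients are nonnegative and affine in $p$. On $G'$ this function agrees with \eqref{eq:sum} up to a constant. Multiplying $g$ by $z\in Z$ adds $w\log|\det z|$. So \eqref{eq:final} is bounded below on $H_0=H\cap\SL(m)$ if and only if \eqref{eq:sum} is bounded below on $G'$.

By \eqref{eq:wedge}, each wedge product in \eqref{eq:final} can be replaced by a term with two legs and a new variable. By Lemmas~\ref{lem:confine} and~\ref{lem:group}, we can confine $g$ to $H_0$ with a penalty whose weight is independent of $p$. We obtain a network of order three whose weights are an explicit affine function of $p$. The admissible $p$ form the polytope of probability vectors that satisfy \eqref{eq:centre} and the support condition. Corollary~\ref{cor:search} now decides \eqref{eq:shift}.
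\end{proof}

\section{Self-concordant barriers for sublevel sets}\label{sec:barrier}

In this section we prove Theorem~\ref{thm:barrier}. We first bound the barrier parameter in the hyperbolic plane, and then find a large hyperbolic disc in a sublevel set.

\subsection{Lifts of hyperbolic domains}

That negative curvature forces large barrier parameters for balls is due to \cite{CNW26}. We need a version for general domains and their lifts, and give a short proof. Let $\HH$ be the hyperbolic plane of curvature $-1$.

We use three standard facts about a $\nu$-self-concordant barrier $\phi$ on a bounded interval containing $0$ \cite[Theorems~4.1.5 and~4.2.5, Lemma~4.3.1]{Nes04}. First, $\nu\ge1$. Second, if $b$ is outside the interval, then $\phi''(0)\ge b^{-2}$. Third, if $b>0$ is inside the interval and $\phi'(0)\ge0$, then $\phi''(0)\le(\nu+2\sqrt\nu)^2/b^2\le9\nu^2/b^2$.

\begin{lem}\label{lem:hyperbolic}
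Let $M$ be a Hadamard manifold and $D'\subseteq\HH\times M$ a bounded open convex set. Suppose its projection $D\subseteq\HH$ contains an open disc of radius $R\ge8$. Then every $\nu$-self-concordant barrier $\Psi$ for $D'$ has $\nu^2\ge R/1152$.
\end{lem}

\begin{proof}
By the second fact, the Hessian of $\Psi$ is positive definite. So $\Psi(x,\cdot)$ has a unique minimizer $z(x)$ for each $x\in D$. By the implicit function theorem, $\Gamma(x):=\Psi(x,z(x))$ is $C^2$. Computing in normal coordinates at $(x,z(x))$ gives
\[
d\Gamma(u)=d\Psi(u,w)\ \text{ for all }w,\qquad\nabla^2\Gamma(u,u)=\min_w\nabla^2\Psi\big((u,w),(u,w)\big).
\]
Let $\gamma$ be the geodesic from $x$ with unit velocity $u$. If $\gamma(b)\notin D$, then every geodesic with velocity $(u,w)$ is outside $D'$ at time $b$. Hence
\begin{equation}\label{eq:lower}
\nabla^2\Gamma(u,u)\ge b^{-2}.
\end{equation}
Suppose instead that $\gamma(\pm b)\in D$. Choose the sign of $u$ so that $d\Gamma(u)\ge0$. Some geodesic with velocity $(u,w)$ reaches a point of $D'$ above $\gamma(b)$ at time $b$. The third fact gives
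\begin{equation}\label{eq:upper}
\nabla^2\Gamma(u,u)\le9\nu^2/b^2 .
\end{equation}

Let $o$ be the centre of the disc, and increase $R$ until it is the distance from $o$ to the boundary of $D$. By \eqref{eq:upper}, $\|\nabla^2\Gamma\|\le h:=144\nu^2/R^2$ within distance $3R/4$ of $o$. Let $x$ be within distance $R/2$ of $o$, and take a circle through $x$ that encloses area $\pi$. It has radius less than $1$ and length less than $8$. By the Gauss--Bonnet theorem, parallel transport around it sends $\nabla\Gamma(x)$ to $-\nabla\Gamma(x)$. Therefore $2\|\nabla\Gamma(x)\|\le8h$.

Now follow the geodesic from $o$ to a nearest boundary point. By \eqref{eq:lower}, over the first half of this segment the derivative of $\Gamma$ grows by at least $\int_0^{R/2}(R-s)^{-2}ds=1/R$. Hence $1/R\le8h=1152\,\nu^2/R^2$.
\end{proof}

\subsection{The construction}

Let $n=3m$ with $m\ge4$, and split each factor $\CC^n$ into $m$ blocks $\CC^3$. We use the edges
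\[
\cE:=\{(1,1,1)\}\cup\{(s,1,s),\ (s,s,1),\ (s-1,s,s):2\le s\le m\}
\]
and Kravtsov's weights \cite{Kra07,FR21}
\[
p_{111}=\delta:=2^{1-m},\qquad p_{s1s}=p_{ss1}=2^{s-m-1},\qquad p_{s-1,s,s}=1-2^{s-m-1}.
\]
The weights of the edges through each block sum to one. On the edge $(1,1,1)$ we place the unit tensor $\sum_{i=1}^3e_i^{\ot3}$. On every other edge we place the alternating tensor $\sum_{\pi\in S_3}\operatorname{sgn}(\pi)\,e_{\pi(1)}\ot e_{\pi(2)}\ot e_{\pi(3)}$. Let $t$ be the sum of these components.

Distinct edges share at most one block. To check independence, consider a linear relation with coefficients $a_s,b_s,c_s$ on $(s,1,s)$, $(s,s,1)$ and $(s-1,s,s)$. The second and third colours give $a_s=b_s=-c_s$. The first colour then gives $c_m=0$ and $c_{s+1}=2c_s$. So the relation is trivial, and $t$ is block-free.

All components have scalar marginals. Hence block scalars turn $t$ into a unit vector $t^*$ with $\|t^*_e\|^2=p_e/m$, whose marginals are scalar. By the Kempf--Ness theorem, the orbit of $t^*$ is closed and $\capa(t^*)=1$. The tensor $t$ is a multiple of an element of this orbit, and $\SL(n)^3$ acts on $P$ by isometries. So it suffices to prove Theorem~\ref{thm:barrier} for $t^*$.

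\begin{lem}\label{lem:stable}
The stabilizer of $t^*$ in $\SL(n)^3$ is finite.
\end{lem}

\begin{proof}
Let $(A,B,C)$ be traceless matrices that annihilate $t^*$ under the action of the Lie algebra. Since the moment map vanishes at $t^*$, their adjoints annihilate it too.

Let $B_{j'j}$ be the block of $B$ that maps block $j$ to block $j'>j$. Applied to the component on an edge $(i,j,k)$, it contributes to the position $(i,j',k)$. Suppose there is no edge of the form $(*,j',k)$ or $(i,j',*)$. Then nothing else contributes to this position. The flattenings of the component have full rank, so $B_{j'j}=0$. For $j\ge2$ the edge $(j-1,j,j)$ has this property. For $j=1$ we use $(s,1,s)$ with $s\notin\{1,j'-1,j'\}$, which exists since $m\ge4$. Applying this also to the adjoints, we see that $B$ is block diagonal. By symmetry, so is $C$. An off-diagonal block of $A$ would now give the only contribution to some position, so $A$ is block diagonal too.

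Thus $(A_i,B_j,C_k)$ annihilates the component on each edge $(i,j,k)$. The annihilator of the alternating tensor consists of the triples with equal traceless parts whose scalar parts sum to zero. The edges other than $(1,1,1)$ connect all blocks, so all blocks have the same traceless part $X$. The annihilator of the unit tensor consists of the diagonal triples with sum zero, which forces $X=0$. The scalar parts satisfy $3m-2$ independent equations in $3m$ unknowns. So they are constant in each colour, and they vanish because $A,B,C$ are traceless.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
A closed orbit with a finite stabilizer has a proper orbit map, so $D_\eps$ is bounded. Since $\nu\ge1$ always holds, we may assume that $\eps2^m\ge48$.

By independence, there are real numbers $y_b$ whose sum is $-1$ on the edge $(1,1,1)$ and $0$ on every other edge. Then $\sum_by_b=\sum_ep_e\sum_{b\in e}y_b=-\delta$. Subtract the mean in each colour, which adds $\delta/m$ to the sum on every edge. Put $s=\eps m/(4\delta)$, and let $z\in P$ act on block $b$ by the scalar $e^{sy_b}$, using the shifted $y_b$.

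Identify $\HH$ with the real positive definite $2\times2$ matrices $h$ of determinant one. The distance from $I$ to $h$ is $\log\|h\|$. Let $x(h)\in P$ be $z$ times the triple that acts by $h\oplus1$ on every block. The two factors commute, so $h\mapsto x(h)$ embeds $\HH$ as a totally geodesic submanifold of $P$, up to a rescaling of the metric. Such a rescaling does not affect Definition~\ref{dfn:barrier}.

The alternating tensor is invariant under the diagonal action of $\SL(3)$. So $h$ affects only the edge $(1,1,1)$, and
\[
f_{t^*}(x(h))\le e^{s\delta/m}\Big(1+\frac\delta m\,e^{-s}\|h\|^3\Big).
\]
If $\log\|h\|\le s/3$, the right side is at most $e^{\eps/4}(1+\delta/m)\le e^{\eps/2}<1+\eps$. Hence $D_\eps$ meets this copy of $\HH$ in a set that contains a disc of radius $s/3\ge\eps2^m/6\ge8$.

A barrier for a lift of $D_\eps$ restricts to a barrier, with the same parameter, for the part of the lift that lies above $\HH$. Lemma~\ref{lem:hyperbolic} gives $\nu^2=\Omega(\eps2^m)=\Omega(\eps2^{n/3})$.
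\end{proof}

\end{document}
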